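# Sharp Error Bounds for Cross-Validated Kernel Estimators of Cell Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much worse than the frequency estimator a kernel estimator for multinomial cell probabilities can be when its bandwidth is chosen by least-squares cross-validation. A kernel is any continuous family of doubly stochastic matrices, starting at the identity, whose diagonal elements are largest in their columns. We consider the ratio of mean summed squared errors as the sample size increases, and take the supremum over all tables and kernels. The worst upper limit is exactly $3+2\sqrt2$ when the cell probabilities may vary with the sample size, and exactly $4$ when they are fixed. For kernels with convex range, the first constant drops to exactly $3.0873\ldots$, the real root of $\kappa^3-4\kappa^2+8\kappa-16=0$. The two uniform bounds have finite sample versions. The matching examples are specially constructed kernels on large two-way tables.

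*Key words and phrases:* categorical data, cross-validation, doubly stochastic matrices, least favourable kernel, mean summed squared error, oracle inequality.

## 1. Introduction

Kernel estimators for cell probabilities were introduced by Aitchison and Aitken [1] to improve on the observed cell frequencies. Zero bandwidth reproduces the frequencies, so the best nonrandom bandwidth can do no harm. A bandwidth computed from the data can. The present paper finds the largest possible harm for least-squares cross-validation (the LS-method).

Our starting point is Grund [7], who studied the LS-method for the general kernel matrices of Titterington [15] and treated the random bandwidth as part of the estimator. She obtained consistency for every kernel (her Theorem 5.6). Under conditions on the kernel and on the fixed cell probabilities, she showed that the estimator has the same limiting distribution and leading error term as the frequency estimator (her Theorems 5.2–5.5). Ouyang, Li, and Racine [11] later treated vector bandwidths when some variables are uniformly distributed.

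Two questions remain. What can be guaranteed beyond consistency when the conditions are dropped? And how much of the equivalence with the frequency estimator holds uniformly in the cell probabilities? Let $R_N(p)$ be the mean summed squared error of the LS-estimator divided by that of the frequency estimator, for $N$ observations and cell probability vector $p$. We prove the following, where each supremum also extends over the number of cells.

| Kernels | Quantity | Supremum |
|---|---|---|
| all | $\limsup_N\sup_p R_N(p)$ | $3+2\sqrt2=5.828\ldots$ |
| all | $\sup_p\limsup_N R_N(p)$ | $4$ |
| convex range | $\limsup_N\sup_p R_N(p)$ | $\kappa=3.087\ldots$ |

The first constant is approached by symmetric polynomial kernels with one bandwidth that satisfy all the conditions of Grund's Theorems 5.1–5.4. Those theorems therefore cannot be made uniform, and their conditions do nothing to improve the worst case. The third constant measures the protection gained by allowing cross-validation to average the candidate matrices.

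The LS-criterion is closely related to Mallows' $C_L$ [10]. Oracle inequalities for such criteria are given by Kneip [9], Arlot and Bach [2], Celisse [5], Bellec and Zhang [3], and Cauchois, Ali, and Duchi [4]; for aggregation see Peng [12]. These results use an ordering of the candidates, or have remainders depending on their number or complexity. Tibshirani and Rosset [14] allow arbitrary families, and bound the excess risk by an excess optimism that has to be evaluated for each family. It is also known that pointwise efficiency of a selection rule need not be uniform; see Kabaila [8]. We know of no earlier determination of the constants above.

Sections 2 and 3 fix the setting. Section 4 states the upper bounds and Section 5 the examples. The proofs are in Section 6, with the lemmas proved in Appendixes A and B.

## 2. Kernel Estimators and Cross-Validation

Number the cells $1,\dots,t$, where $t\ge2$, and let $\mathscr S_t$ be the simplex of cell probability vectors. We observe $N\hat p\sim M_t(N,p)$ with $N\ge2$. Write $c_t=\mathbf 1/t$ for the uniform distribution and $J=\mathbf 1\mathbf 1'/t$.

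As in [7], a *kernel matrix* is a doubly stochastic matrix $A=((a_{ij}))$ with $a_{jj}\ge a_{ij}$ for all $i,j$. These matrices form a convex set. A *kernel* is a continuous map $\vartheta\mapsto A(\vartheta)$ from $[0,1]^r$ into this set, with $A(0)=I$. Its range is denoted by $\mathscr A$, and the estimator with bandwidth $\vartheta$ is $A(\vartheta)\hat p$.

We call a kernel *convex* if $\mathscr A$ is convex. Two examples follow.

*Pseudo-Bayes Kernel.* The estimator of Fienberg and Holland [6] has $A(\vartheta)=(1-\vartheta)I+\vartheta J$.

*Mixture Kernels.* Given kernel matrices $A_1,\dots,A_r$, the kernel
$$A(\vartheta)=\prod_{j=1}^r(1-\vartheta_j)\,I+\sum_{i=1}^r\vartheta_i\prod_{j<i}(1-\vartheta_j)\,A_i \tag{2.1}$$
has as its range the convex hull of $I,A_1,\dots,A_r$.

The LS-bandwidth $\hat\vartheta_{\rm LS}$, which goes back to Stone [13], minimizes
$$\sum_i\hat p_i\,\|A(\vartheta)\hat p_{-i}-e_i\|^2,\qquad \hat p_{-i}=\frac{N\hat p-e_i}{N-1}. \tag{2.2}$$
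Here $e_i$ is the $i$th unit vector and $\|\cdot\|$ is the Euclidean norm. Put $\hat A=A(\hat\vartheta_{\rm LS})$ and $\hat k_{\rm LS}=\hat A\hat p$. All results hold for every choice among the minimizers.

## 3. Assumptions and Notations

We always assume $\|p\|<1$, which excludes only distributions concentrated on one cell. Let $S(p)=\operatorname{Diag}\{p\}-pp'$. For nonrandom $\vartheta$, the actual and mean summed squared errors are
$$\delta_{\rm A}(\vartheta)=\|A(\vartheta)\hat p-p\|^2,\qquad \delta_{\rm M}(\vartheta)=E\delta_{\rm A}(\vartheta).$$
The frequency estimator has mean error $\delta_0=\delta_{\rm M}(0)=(1-\|p\|^2)/N$. We study
$$R_N(p)=\frac{E\|\hat k_{\rm LS}-p\|^2}{\delta_0},\qquad \rho_N(p)=\frac{\min_\vartheta\delta_{\rm M}(\vartheta)}{\delta_0}\in[0,1].$$

Let $x=0.54368\ldots$ be the real root of $x^3+x^2+x=1$, and put
$$m=x(1+x),\qquad \kappa=2+2x=3.08737\ldots. \tag{3.1}$$
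Since $x^2+m^2-1=(x+1)(x^3+x^2+x-1)$, we have
$$x^2+m^2=1,\qquad (1+x)^2+m^2=\kappa. \tag{3.2}$$

## 4. Theorems on the Estimator

THEOREM 4.1. *For every kernel and all $N$ and $p$,*
$$R_N(p)\le\left(1+\sqrt{1+\rho_N(p)+\frac1{N-1}}\right)^2. \tag{4.1}$$
*In particular, $\limsup_N\sup_pR_N(p)\le3+2\sqrt2$.*

THEOREM 4.2. *Fix a kernel and a vector $p$. Then*

(i) $\limsup_NR_N(p)\le4$;

(ii) *if $I$ is the only matrix in $\mathscr A$ with $Ap=p$, then $NE\|\hat k_{\rm LS}-\hat p\|^2\to0$. Hence $R_N(p)\to1$, and $\sqrt N(\hat k_{\rm LS}-p)$ converges in law to $N_t(0,S(p))$.*

THEOREM 4.3. *For every convex kernel,*

(i) *for all $N$ and $p$,*
$$R_N(p)\le\kappa+6\sqrt{\frac{t}{N(1-\|p\|^2)}}\,;$$

(ii) $\limsup_N\sup_pR_N(p)\le\kappa$.

*Remarks.* 1. The proof of Theorem 4.1 is short. It combines the comparison of criterion values in [7, Lemma 7.1(i)], which already implies a root-$N$ rate, with the usual unbiasedness argument (cf. [14, Section 2]). Its interest lies in the fact, shown below, that the resulting bound is asymptotically sharp for every value of $\rho_N$.

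2. If $A$ is doubly stochastic and $Ap=p$, then $\sum_{i,j}a_{ij}(p_i-p_j)^2=0$. So Theorem 4.2(ii) applies to every kernel when the $p_i$ are distinct. It applies to every $p\ne c_t$ when $A(\vartheta)$ is irreducible for $\vartheta\ne0$. Zero cell probabilities are allowed, and no differentiability is needed.

## 5. Theorems on Least Favourable Kernels

In each theorem below, the table and the kernel stay fixed as $N$ increases.

THEOREM 5.1. *Let $\rho\in[0,1]$ and $\varepsilon>0$, and put $\Lambda=(1+\sqrt{1+\rho})^2$. There are a table, a kernel with $r=1$, and vectors $p_N\in\operatorname{int}\mathscr S_t\setminus\{c_t\}$ tending to $c_t$, with the following properties.*

(i) *$A(\vartheta)$ is a polynomial in $\vartheta$, is symmetric and positive semidefinite, and has positive elements for $\vartheta>0$. Moreover $A(1)=J$, and $\partial_\vartheta A(0)$ is a positive multiple of $J-I$.*

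(ii) *For all large $N$ we have $\rho_N(p_N)\le\rho+\varepsilon$ and, under $p_N$,*
$$R_N(p_N)\ge\Lambda-\varepsilon,\qquad P\{\delta_{\rm A}(\hat\vartheta_{\rm LS})\ge(\Lambda-\varepsilon)\,\delta_{\rm A}(0)\}\ge1-\varepsilon. \tag{5.1}$$

THEOREM 5.2. *For every $\varepsilon>0$ there are a table, a kernel with $r=1$, and a fixed $p\in\operatorname{int}\mathscr S_t\setminus\{c_t\}$ such that*
$$\limsup_NR_N(p)\ge4-\varepsilon .$$
*The matrices $A(\vartheta)$ are symmetric and positive semidefinite, and are irreducible for $0<\vartheta<1$.*

THEOREM 5.3. *For every $\varepsilon>0$ there are a table, a mixture kernel (2.1) that is irreducible for $\vartheta\ne0$, and vectors $p_N\in\operatorname{int}\mathscr S_t\setminus\{c_t\}$ tending to $c_t$, such that (5.1) holds with $\Lambda=\kappa$ for all large $N$.*

*Remarks.* 1. The kernel of Theorem 5.1 satisfies assumptions A1–A4 of [7] at every interior $p\ne c_t$. Thus $R_N(p)=1+O(N^{-1})$ at each such $p$. Nevertheless, for $\rho=1$, $\sup_pR_N(p)$ stays close to $3+2\sqrt2$.

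2. For $\rho=0$, a nonrandom bandwidth removes almost all of the error of $\hat p$, while cross-validation multiplies it by almost four. By (5.1) this happens for most samples.

3. The examples use many cells and many candidate matrices. We do not claim that the classical kernel of [1] comes near these bounds. The matrices in Theorem 5.3 need not be symmetric, and we do not determine the constant for symmetric convex kernels.

## 6. Proofs

Write
$$\xi=\hat p-p,\qquad d=\hat k_{\rm LS}-\hat p,\qquad \Sigma=\frac{S(p)}N,\qquad V=\frac{S(\hat p)}{N-1}.$$
Then $EV=\Sigma=E\xi\xi'$ and $\operatorname{tr}\Sigma=\delta_0$. We use without further mention that a doubly stochastic matrix has operator norm $1$.

LEMMA 6.1. *Let $A$ be a kernel matrix.*

(i) *For every $q\in\mathscr S_t$, $\operatorname{tr}AS(q)=\sum_{i\ne j}q_iq_j(a_{jj}-a_{ij})\ge0$.*

(ii) $\operatorname{tr}AS(p)A'\le\operatorname{tr}AS(p)+\|Ap-p\|$.

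(iii) *The criterion (2.2) equals $\operatorname{tr}S(\hat p)+C(A(\vartheta))$, where*
$$C(A)=\|A\hat p-\hat p\|^2+2\operatorname{tr}AV+\frac{\operatorname{tr}AVA'}{N-1}.$$

Put $\hat\alpha=E\operatorname{tr}\hat AV/\delta_0$. This number is nonnegative by (i).

*Proof of Theorem 4.1.* For nonrandom $A=A(\vartheta)$,
$$EC(A)=\delta_{\rm M}(\vartheta)+\delta_0+\frac{\operatorname{tr}A\Sigma A'}{N-1}.$$
As $C(\hat A)\le C(A)$, it follows that
$$\frac{E\|d\|^2}{\delta_0}+2\hat\alpha\le1+\frac{\delta_{\rm M}(\vartheta)}{\delta_0}+\frac1{N-1}. \tag{6.1}$$
Minkowski's inequality gives
$$R_N(p)\le\Big(1+\sqrt{E\|d\|^2/\delta_0}\Big)^2. \tag{6.2}$$
Minimizing over $\vartheta$ in (6.1) proves (4.1). ∎

*Proof of Theorem 4.2.* Let $A_0=A(\vartheta_0)$ minimize $\operatorname{tr}AS(p)$ on the compact set $\mathscr A_0=\{A\in\mathscr A:Ap=p\}$. Put $\alpha_0=\operatorname{tr}A_0S(p)/\operatorname{tr}S(p)\in[0,1]$.

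By (6.1), $\|\hat Ap-p\|\le\|d\|+2\|\xi\|\to0$ in probability. Since $\mathscr A$ is compact, the distance from $\hat A$ to $\mathscr A_0$ also tends to zero in probability. Moreover $NV\to S(p)$ in mean. Therefore $\liminf\hat\alpha\ge\alpha_0$.

Lemma 6.1(ii) gives $\delta_{\rm M}(\vartheta_0)=\operatorname{tr}A_0\Sigma A_0'\le\alpha_0\delta_0$. Inserting $\vartheta_0$ in (6.1), we obtain
$$\limsup_N E\|d\|^2/\delta_0\le1-\alpha_0 .$$
Part (i) follows from (6.2). In part (ii) we have $\alpha_0=1$, which gives the assertion. ∎

*Proof of Theorem 4.3.* We compare $\hat A$ with $I$ and with its own expectation $\bar A=E\hat A$, which lies in $\mathscr A$ by convexity.

For $A\in\mathscr A$, the derivative of $C$ at $\hat A$ in the direction $A-\hat A$ is nonnegative. Completing a square gives $\operatorname{tr}(A-\hat A)V\hat A'\le\frac14\operatorname{tr}AVA'\le\frac14\operatorname{tr}V$. Hence
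$$d'(\hat A-A)\hat p\le\operatorname{tr}(A-\hat A)V+\frac{\operatorname{tr}V}{4(N-1)}. \tag{6.3}$$
Taking $A=I$ yields
$$\|d\|^2\le\frac5{4(N-1)},\qquad \frac{E\|d\|^2}{\delta_0}\le1-\hat\alpha+\frac1{4(N-1)}. \tag{6.4}$$

(i) Put $v=1-\|p\|^2$ and $\omega=\sqrt{t/(Nv)}$. If $\omega>1$, Theorem 4.1 gives $R_N(p)\le(1+\sqrt3)^2<\kappa+6\omega$. So assume $\omega\le1$; then $t\le N$.

First we replace $\hat\alpha$ by $\alpha=\operatorname{tr}\bar A\Sigma/\delta_0\ge0$. The variable $U_{ij}=N\hat p_i\hat p_j/(N-1)$ has mean $p_ip_j$ for $i\ne j$, and the multinomial factorial moments give
$$\operatorname{var}U_{ij}\le p_ip_j\left(\frac{p_i+p_j}N+\frac2{N^2}\right).$$
We use Lemma 6.1(i), the bounds $0\le\hat a_{jj}-\hat a_{ij}\le1$, and the Cauchy–Schwarz inequality with $\sum_{i\ne j}p_ip_j=v$. This gives
$$\alpha-\hat\alpha=\frac{E\operatorname{tr}\hat A(\Sigma-V)}{\delta_0}\le\frac1v\sum_{i\ne j}E|U_{ij}-p_ip_j|\le\frac1{\sqrt v}\left(\frac{2t}N+\frac{2t^2}{N^2}\right)^{1/2}\le2\omega .$$
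Note also that $1/(4(N-1))\le\omega/4$.

For random vectors write $[X,Y]=EX'Y/\delta_0$. Let
$$\bar d=Ed,\qquad d^\circ=d-\bar d,\qquad y=[d^\circ,d^\circ]^{1/2},\qquad \beta=\|\bar d\|/\sqrt{\delta_0}.$$
Then (6.4) gives $\beta^2\le5/4$ and
$$y^2+\beta^2\le1-\alpha+\tfrac94\omega. \tag{6.5}$$

Next let $w=E\hat A\xi$, so that $\|w\|\le\sqrt{\delta_0}$. Taking expectations in $\hat A\hat p=\hat p+d$ gives $\bar Ap-p=\bar d-w$. Consequently,
$$(\hat A-\bar A)\hat p=d^\circ+(I-\bar A)\xi+w .$$
The expectation of (6.3) with $A=\bar A$ now yields
$$y^2+[d^\circ,\xi-\bar A\xi]\le\beta+\tfrac94\omega. \tag{6.6}$$
Furthermore $[\xi,\xi]=1$ and $[\xi,\bar A\xi]=\alpha$, while Lemma 6.1(ii) and $t\ge2$ give
$$[\bar A\xi,\bar A\xi]\le\alpha+\frac{\|\bar d-w\|}v\le\alpha+\frac{1+\beta}{\sqrt{Nv}}\le\alpha+\tfrac32\omega. \tag{6.7}$$

It remains to bound $R_N(p)=1+2[d^\circ,\xi]+y^2+\beta^2$ under these constraints. Define
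$$\mu=\frac1{x+m+2xm}=0.4356\ldots,\qquad \lambda=2m\mu=0.7312\ldots .$$
Then $2-\lambda=2x(\lambda+\mu)$. Multiplying by $x$ and using (3.1)–(3.2), we find $2x=2\mu+\lambda x^2$.

Add to $R_N(p)$ the nonnegative differences between the two sides of (6.5) and of (6.6), with weights $1+\mu$ and $\lambda$. We obtain
$$\begin{aligned}R_N(p)\le{}&2+\mu-(1+\mu)\alpha+\big\{[d^\circ,(2-\lambda)\xi+\lambda\bar A\xi]-(\lambda+\mu)y^2\big\}\\&+\{\lambda\beta-\mu\beta^2\}+\tfrac94(1+\lambda+\mu)\omega .\end{aligned}$$
By completing squares and using (6.7), the two braces are at most
$$\frac{(2-\lambda)^2+\lambda(4-\lambda)\alpha+\frac32\lambda^2\omega}{4(\lambda+\mu)}\qquad\text{and}\qquad\frac{\lambda^2}{4\mu},$$
respectively. The total coefficient of $\alpha$ is negative, because $\lambda(4-\lambda)<4(\lambda+\mu)$. The total coefficient of $\omega$ is less than $5.1$. The constant term is
$$2+\mu+x^2(\lambda+\mu)+\mu m^2=2+2\mu+\lambda x^2=\kappa .$$

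(ii) By (i) and a subsequence argument, it suffices to consider sequences with $N\to\infty$ and $v\to0$. Label the cells so that $p_1$ is largest, and put $q=1-p_1$ and $\hat q=1-\hat p_1$. Then $q\le v\le2q$.

On the event $\{\hat q\le1/4\}$,
$$|d_1|=\sum_{j\ne1}\hat a_{1j}(\hat p_1-\hat p_j)\ge\tfrac12(1-\hat a_{11}),$$
so that $1-\hat a_{11}\le\sqrt{5/(N-1)}$ by (6.4). Keeping only the terms with $j=1$ in Lemma 6.1(i), we get for large $N$
$$\operatorname{tr}\hat AS(\hat p)\ge\big(1-2\sqrt{5/(N-1)}\big)\,\hat p_1\hat q\,1_{\{\hat q\le1/4\}} .$$
Now $\hat p_1\hat q\,1_{\{\hat q\le1/4\}}\ge\hat q-4\hat q^2$ and $E\hat q^2\le q^2+q/N$. Therefore
$$\hat\alpha\ge\frac{E\operatorname{tr}\hat AS(\hat p)}{2q}\ge\frac12-o(1).$$
By (6.4) and (6.2), along such sequences $\limsup R_N(p)\le(1+2^{-1/2})^2<\kappa$. ∎

*Preparations for Theorems 5.1–5.3.* We use a table whose probabilities are constant within rows and increase linearly from row to row. A weak exchange of mass between adjacent rows then produces nearly any prescribed bias pattern within the rows, at almost no cost in trace. Among many such patterns, cross-validation selects one that points along the sampling error.

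Let $\varepsilon>0$ be small. From now on, $O(\cdot)$ involves absolute constants only. It suffices to prove the three theorems with errors $O(\sqrt\varepsilon)$ in place of $\varepsilon$.

Let $\zeta$ be standard normal. Divide the line into $Q$ intervals of equal probability. Let $\psi$ be the step function whose values $\psi_1<\dots<\psi_Q$ are the conditional means of $\zeta$ on these intervals; they are symmetric about zero. Choose $Q$ so that $E(\zeta-\psi(\zeta))^2<\varepsilon^2$. Put $M=4\psi_Q$ and choose $K\ge2$ with $3M/\sqrt K\le\varepsilon$.

Consider a $K\times n$ table, so that $t=Kn$, where $n$ is a multiple of $Q$ and $n\ge6Q/\varepsilon^2$. We call its rows *blocks*, and divide each block into $Q$ *groups* of equal size. We use the following notation.

- $\langle y,z\rangle=y'z/t$ and $|y|=\langle y,y\rangle^{1/2}$. For vectors, $O(\varepsilon)$ refers to this norm.
- $\Pi_0$ averages over blocks, and $\Pi$ averages over groups.
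- $\eta$ has the value $k-(K+1)/2$ on block $k$. Thus $|\eta|\ge1/2$.
- $f$ has the value $\psi_l$ on group $l$ of every block.
- $\mathscr U$ is the finite set of rearrangements of $f$ within blocks.

Every $u\in\mathscr U$ sums to zero on each block. Hence $\langle u,\eta\rangle=0$. Also $1-\varepsilon^2\le|u|^2\le1$. Define the open set
$$\Omega=\big\{z:\ \big||z|-1\big|<\varepsilon,\quad |\Pi z|<\varepsilon,\quad |z-u|<\varepsilon\ \text{for some }u=u(z)\in\mathscr U\big\}.$$

For $p=c_t+\tau\eta$ with $\tau>0$, put $H=\tau\sqrt{Nt}$ and $z=\sqrt{Nt}\,(\hat p-p)$. For a kernel matrix $A$, define
$$k(A)=\sqrt{Nt}\,(A\hat p-p)=H(A\eta-\eta)+Az,\qquad \Gamma(A)=|k(A)-z|^2+\frac2t\operatorname{tr}A .$$
Then $k$ is affine in $A$, with $k(I)=z$ and $k(J)=-H\eta$. Moreover,
$$N\delta_{\rm A}(\hat\vartheta_{\rm LS})=|k(\hat A)|^2,\qquad N\delta_{\rm A}(0)=|z|^2,\qquad N\delta_0\le1. \tag{6.8}$$

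LEMMA 6.2. *For all sufficiently large $n$ there are $\tau_0>0$ and $N_0$ with the following property. If $0<\tau\le\tau_0$ and $N\ge N_0$, then $p\in\operatorname{int}\mathscr S_t$, and the event*
$$G=\{z\in\Omega\ \text{and}\ |NC(A)-\Gamma(A)|\le\varepsilon\ \text{for all kernel matrices }A\}$$
*has probability at least $1-\varepsilon$.*

Fix such an $n$. For any kernel we have, on $G$,
$$\Gamma(\hat A)\le\min_{A\in\mathscr A}\Gamma(A)+2\varepsilon. \tag{6.9}$$
By (6.8), both assertions of (5.1) follow once $|k(\hat A)|^2\ge\Lambda-O(\sqrt\varepsilon)$ is shown on $G$.

Put $\gamma=2Q/n$ and $H_0=3Mn/Q$.

LEMMA 6.3. *Let $b$ sum to zero on each block, with $\max_i|b_i|<M$. There is a symmetric matrix $D_b$ with $|D_b\eta-b|\le\varepsilon$ and the following property. Let $T$ be doubly stochastic and block diagonal, with elements at most $Q/n$, and let $h\ge H_0$. Then*
$$B=B(T,b,h)=\gamma I+(1-\gamma)T+h^{-1}D_b$$
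*is an irreducible kernel matrix, and*
$$\operatorname{tr}B\le\varepsilon t,\qquad \|B-T\|_{\rm op}\le\varepsilon,\qquad B\eta-\eta=h^{-1}D_b\eta .$$
*For $T=\Pi_0$ it is symmetric and positive semidefinite.*

In particular, if $H\ge H_0$, then
$$|k(B(T,b,H))-b-Tz|\le\varepsilon(1+|z|). \tag{6.10}$$

*Proof of Theorem 5.1.* Fix $H\ge\max(H_0,12/\varepsilon)$ and take $p_N=c_t+H\eta/\sqrt{Nt}$. Put $L=1+\sqrt{1+\rho}-\sqrt\varepsilon$ and
$$A_*=B(\Pi_0,\sqrt\rho\,f,H),\qquad A_u=B(\Pi_0,Lu,H)\quad(u\in\mathscr U).$$
Let $\mathscr A^\circ$ be the union of the segments joining $J$ to $I$, to $A_*$, and to each $A_u$.

Work on $G$, where $|\Pi_0z|\le|\Pi z|<\varepsilon$. By (6.10), $k(A_*)=\sqrt\rho f+O(\varepsilon)$ and $k(A_u)=Lu+O(\varepsilon)$. In particular,
$$\Gamma(A_{u(z)})=(L-1)^2+O(\varepsilon)\le1+\rho-\sqrt\varepsilon+O(\varepsilon). \tag{6.11}$$

Consider $A=(1-s)F+sJ\in\mathscr A^\circ$ with $\Gamma(A)\le3$, where $F$ is one of the endpoints. Both $k(F)$ and $k(A)=(1-s)k(F)-sH\eta$ have norm at most $3$. So $sH|\eta|\le6$, and hence $s\le\varepsilon$. There are three cases.

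- If $F=I$, the trace term gives $\Gamma(A)\ge2-2\varepsilon$.
- If $F=A_*$, then $k(A)=\sqrt\rho f-sH\eta+O(\varepsilon)$. The vectors $f$ and $\eta$ are orthogonal and lie in the range of $\Pi$. Hence $\Gamma(A)\ge1+\rho-O(\varepsilon)$.
- If $F=A_u$, then $k(A)=Lu-sH\eta+O(\varepsilon)$. By orthogonality, $|k(A)|\ge L-O(\varepsilon)$.

Thus, for small $\varepsilon$,
$$A\in\mathscr A^\circ,\quad\Gamma(A)\le1+\rho-\tfrac12\sqrt\varepsilon\quad\Longrightarrow\quad|k(A)|\ge L-O(\varepsilon). \tag{6.12}$$

Let $A^\circ(\vartheta)$ be a piecewise linear path that runs from $I$ to $J$ and then traverses each remaining segment out and back. As our kernel we take its Bernstein polynomial
$$A(\vartheta)=\sum_{j=0}^\ell\binom\ell j\vartheta^j(1-\vartheta)^{\ell-j}A^\circ(j/\ell).$$
This is a convex combination of symmetric positive semidefinite kernel matrices. It has $A(0)=I$ and $A(1)=J$, and its elements are at least $\vartheta^\ell/t$. For large $\ell$, the derivative $\partial_\vartheta A(0)=\ell\{A^\circ(1/\ell)-I\}$ is a positive multiple of $J-I$. This proves (i).

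Choose $\ell$ also so large that $\|A(\vartheta)-A^\circ(\vartheta)\|_{\rm op}\le\varepsilon/(1+H|\eta|)$ for all $\vartheta$. The corresponding values of $k$ then differ by at most $\varepsilon(1+|z|)$. On $G$, the values of $\Gamma$ differ by $O(\varepsilon)$ whenever either is at most $3$. By (6.9) and (6.11), the matrix $A^\circ(\hat\vartheta_{\rm LS})$ satisfies the hypothesis of (6.12). Hence $|k(\hat A)|\ge L-O(\varepsilon)$ on $G$, which gives (5.1).

Finally, let $A^\circ(\vartheta_*)=A_*$. For every sample,
$$|k(A(\vartheta_*))|\le\sqrt\rho+|\Pi_0z|+2\varepsilon(1+|z|).$$
We have $E|z|^2=N\delta_0\to1-1/t$ and $E|\Pi_0z|^2\to(K-1)/t<\varepsilon^2$. Therefore $\rho_N(p_N)\le\rho+O(\varepsilon)$ for large $N$. ∎

*Proof of Theorem 5.2.* Fix $p=c_t+\tau_0\eta$ and put $L=2-\sqrt\varepsilon$. Choose sample sizes $N_0\le N_1<N_2<\cdots$ such that the numbers $H_j=\tau_0\sqrt{N_jt}$, $j\ge1$, satisfy
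$$H_1\ge\max\{H_0,(12/\varepsilon)^2\},\qquad H_{j+1}\ge H_j/\varepsilon .$$

Let $F_0=\gamma I+(1-\gamma)\Pi_0$. Call the segment $F_s=(1-s)F_0+sJ$, $0\le s\le1$, the *trunk*. For $i\ge1$ put $s_i=H_i^{-1/2}$. The *branches of level $i$* are the segments joining $F_{s_i}$ to $B(\Pi_0,Lu,H_i)$, $u\in\mathscr U$.

The kernel runs from $I$ to $J$ and then down the trunk, traversing each branch out and back. It reaches $F_0$ at $\vartheta=1$. Each level has finitely many branches, and these converge to $F_0$ as $i\to\infty$. So the path can be parametrized continuously. Its matrices have the stated properties by Lemma 6.3.

Let $N=N_j$ and work on $G$. The endpoint of level $j$ belonging to $u(z)$ has
$$\Gamma=(L-1)^2+O(\varepsilon)\le1-\sqrt\varepsilon+O(\varepsilon). \tag{6.13}$$
On the segment from $I$ to $J$ we have $\Gamma\ge2-2\varepsilon$, as in the preceding proof. On the trunk, $k(A)$ is within $O(\varepsilon)$ of a multiple of $\eta$, so $\Gamma\ge1-O(\varepsilon)$. At the point $A=(1-\nu)F_{s_i}+\nu B(\Pi_0,Lu,H_i)$ of a branch,
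$$k(A)=\frac{H_j}{H_i}\Big\{-(1-\nu)\sqrt{H_i}\,\eta+\nu Lu+O(\varepsilon)\Big\}+O(\varepsilon). \tag{6.14}$$

If $i>j$, this is again within $O(\varepsilon)$ of a multiple of $\eta$, so $\Gamma\ge1-O(\varepsilon)$. If $i<j$, the vector in braces has norm at least $1/2$ by orthogonality, and $H_j/H_i\ge1/\varepsilon$. So $\Gamma>3$ in that case.

By (6.9) and (6.13), $\hat A$ therefore lies on a branch of level $j$, and $|k(\hat A)|\le3$. Formula (6.14) then forces $1-\nu\le\varepsilon$, whence $|k(\hat A)|\ge L-O(\varepsilon)$. Thus $R_{N_j}(p)\ge4-O(\sqrt\varepsilon)$ for every $j$. ∎

*Proof of Theorem 5.3.* Averaging would cancel the bias patterns used so far. We therefore give all candidates a common additional bias in the direction $f$. Each candidate offsets part of it by moving its own pattern of sampling error onto $-f$.

Take $H=H_0$ and $p_N=c_t+H\eta/\sqrt{Nt}$. Let
$$\mathscr U_0=\{u\in\mathscr U:|\langle u,f\rangle|\le2\varepsilon\}.$$
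For $z\in\Omega$ we have $|\langle z,f\rangle|=|\langle\Pi z,f\rangle|<\varepsilon$, and hence $u(z)\in\mathscr U_0$.

Since $-f\in\mathscr U$, for each $u\in\mathscr U_0$ there is a permutation matrix $W_u$, acting within blocks, with $W_uu=-f$. The matrix $T_u=\Pi W_u$ meets the conditions of Lemma 6.3, and
$$T_uu=-f,\qquad T_u'f=-u,\qquad \Pi T_u=T_u. \tag{6.15}$$
We take the mixture kernel (2.1) generated by
$$A_u=B\big(T_u,\ (1+x)u+(1+m)f,\ H\big),\qquad u\in\mathscr U_0 .$$
Lemma 6.3 applies because $2+x+m<4$. Every $A(\vartheta)$ with $\vartheta\ne0$ gives positive weight to some $A_u$, and so is irreducible.

Work on $G$ and put $g=xz+mf$. By (3.2), $|g|^2=1+O(\varepsilon)$. By (6.10),
$$\Delta_u:=k(A_u)-z=(1+x)u+(1+m)f+T_uz-z+O(\varepsilon).$$
From (6.15) we obtain, uniformly in $u\in\mathscr U_0$,
$$\langle z,\Delta_u\rangle=(1+x)\langle u,z\rangle-1+O(\varepsilon),\qquad \langle f,\Delta_u\rangle=1+m-\langle u,z\rangle+O(\varepsilon).$$
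Because $m=x(1+x)$, the terms in $\langle u,z\rangle$ cancel in $\langle g,\Delta_u\rangle$. This leaves
$$\langle g,\Delta_u\rangle=m^2+m-x+O(\varepsilon)=1+O(\varepsilon)\qquad\text{for all }u\in\mathscr U_0. \tag{6.16}$$

Now let $A\in\mathscr A$ give total weight $s$ to the matrices $A_u$ and weight $1-s$ to $I$. Put $\Delta=k(A)-z$. Then (6.16) gives $\langle g,\Delta\rangle=s+O(\varepsilon)$, while $t^{-1}\operatorname{tr}A=1-s+O(\varepsilon)$. Consequently, uniformly on $\mathscr A$,
$$\Gamma(A)=|\Delta|^2+2-2s+O(\varepsilon)=1+|\Delta-g|^2+O(\varepsilon). \tag{6.17}$$

For $u=u(z)$ we have $T_uz=-f+O(\varepsilon)$, so $\Delta_u=g+O(\varepsilon)$. By (6.9) and (6.17), it follows that $|k(\hat A)-z-g|^2=O(\varepsilon)$. Finally, by (3.2),
$$|k(\hat A)|^2=|(1+x)z+mf|^2+O(\sqrt\varepsilon)=\kappa+O(\sqrt\varepsilon)$$
on $G$. This proves (5.1) with $\Lambda=\kappa$. ∎

## A. Appendix

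*Proof of Lemma 6.1.* (i) We have $\operatorname{tr}AS(q)=\sum_jq_ja_{jj}-q'Aq$. Multiply the first sum by $\sum_iq_i=1$ and collect terms.

(ii) The definition of a kernel matrix gives $\sum_ia_{ij}^2\le a_{jj}$. Hence
$$\operatorname{tr}AS(p)A'\le\sum_jp_ja_{jj}-\|Ap\|^2=\operatorname{tr}AS(p)+(Ap)'(p-Ap).$$
The assertion follows from $\|Ap\|\le1$.

(iii) We can write
$$A\hat p_{-i}-e_i=(A-I)\hat p-\Big(I+\frac A{N-1}\Big)(e_i-\hat p).$$
Under the weights $\hat p_i$, the vectors $e_i-\hat p$ have mean zero and second moment matrix $S(\hat p)$. Taking the weighted mean of the squared norms gives the formula. ∎

## B. Appendix

*Proof of Lemma 6.2.* Let $X$ be standard normal in $\mathbb R^t$, and let $Z=(I-J)X$. Let $n\to\infty$ with $K$ and $Q$ fixed. Then $|JX|\to0$ and $|Z|\to1$ in probability, and $E|\Pi Z|^2\le Q/n$.

Apply $\psi$ to each coordinate of $X$. By the law of large numbers, $|X-\psi(X)|^2$ tends to $E(\zeta-\psi(\zeta))^2<\varepsilon^2$. Also, each value $\psi_l$ occurs $n/Q+o_p(n)$ times in each block of $\psi(X)$. Changing $o_p(n)$ of these bounded coordinates turns $\psi(X)$ into an element of $\mathscr U$. Thus $P(Z\in\Omega)\to1$.

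Fix $n$ with $P(Z\in\Omega)>1-\varepsilon$, and consider any sequence with $\tau\to0$ and $N\to\infty$. By the Lindeberg central limit theorem, $z$ converges in law to $Z$. As $\Omega$ is open, $\liminf P(z\in\Omega)>1-\varepsilon$.

Furthermore, $NV\to(I-J)/t$ in probability, and $\operatorname{tr}AJ=1$ for every kernel matrix. By Lemma 6.1(iii),
$$\sup_A|NC(A)-\Gamma(A)+2/t|\to0$$
in probability, the supremum being over all kernel matrices. Since $2/t<\varepsilon$, we get $\liminf P(G)>1-\varepsilon$. The sequence was arbitrary, so suitable $\tau_0$ and $N_0$ exist. ∎

*Proof of Lemma 6.3.* For $i$ in block $k<K$ and $j$ in block $k+1$, set
$$(D_b)_{ij}=(D_b)_{ji}=\frac{M+b_i}n>0 .$$
Set the other off-diagonal elements to zero, and choose the diagonal so that $D_b\mathbf 1=0$.

A cell $i$ has total weight $M+b_i$ towards the next block, if there is one. Since $b$ sums to zero on each block, it has total weight $M$ towards the preceding block, if there is one. Hence $D_b\eta-b$ vanishes on blocks $2,\dots,K-1$, equals $M$ on block $1$, and equals $-M-b_i$ on block $K$. This gives
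$$|D_b\eta-b|\le M\sqrt{5/K}\le\varepsilon .$$

The diagonal elements of $D_b$ lie in $[-3M,0]$, and $\|D_b\|_{\rm op}\le6M$. So for $h\ge H_0$ the diagonal elements of $B$ lie in $[Q/n,3Q/n]$, and its other elements lie in $[0,Q/n]$. All row and column sums equal $1$. Thus $B$ is a kernel matrix with $\operatorname{tr}B\le\varepsilon t$. It is irreducible because all elements joining adjacent blocks are positive.

Finally, $\|h^{-1}D_b\|_{\rm op}\le\gamma$. This gives $\|B-T\|_{\rm op}\le3\gamma\le\varepsilon$. It also shows that $\gamma I+h^{-1}D_b$ is positive semidefinite, and hence so is $B$ when $T=\Pi_0$. The formula for $B\eta$ follows from $T\eta=\eta$. ∎

## References

[1] Aitchison, J., and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

[2] Arlot, S., and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

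[3] Bellec, P. C., and Zhang, C.-H. (2018). Second order Stein: SURE for SURE and other applications in high-dimensional inference. arXiv:1811.04121.

[4] Cauchois, M., Ali, A., and Duchi, J. (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

[5] Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* **42** 1879–1910.

[6] Fienberg, S. E., and Holland, P. W. (1973). Simultaneous estimation of multinomial cell probabilities. *J. Amer. Statist. Assoc.* **68** 683–691.

[7] Grund, B. (1993). Kernel estimators for cell probabilities. *J. Multivariate Anal.* **46** 283–308.

[8] Kabaila, P. (2002). On variable selection in linear regression. *Econometric Theory* **18** 913–925.

[9] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[10] Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

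[11] Ouyang, D., Li, Q., and Racine, J. (2006). Cross-validation and the estimation of probability distributions with categorical data. *J. Nonparametr. Statist.* **18** 69–100.

[12] Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[13] Stone, M. (1974). Cross-validation and multinomial prediction. *Biometrika* **61** 509–515.

[14] Tibshirani, R. J., and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114** 697–712. Section numbers refer to arXiv:1612.09415.

[15] Titterington, D. M. (1980). A comparative study of kernel-based density estimates for categorical data. *Technometrics* **22** 259–268.
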